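# A Tight Nesting Hierarchy for Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic generating circuits (PGCs) can be built by three operations that always yield a distribution: sums, products and hierarchical composition. We determine how the power of these operations depends on how deeply compositions are nested. On $n$ variables, any such circuit can be flattened to nesting depth $d$ at the cost of a factor $2^{O(n^{1/(d+1)})}$ in size. This is tight for every $d$, up to the constant in the exponent and polynomial factors, even if only a rough approximation is required. Each level of nesting therefore adds power up to depth $(1+o(1))\log n/\log\log n$, where the hierarchy collapses. We also exhibit polynomial-size PGCs that need size $2^{\Omega(n)}$ at every nesting depth. The lower bounds are unconditional. They hold for compositions with determinantal point processes, and with any other closed family that is preserved by marginalization and external fields and omits at least one distribution.

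## 1. Introduction

Zhang, Juba and Van den Broeck (2021) introduced probabilistic generating circuits (PGCs), which support tractable marginals and subsume both decomposable probabilistic circuits (PCs) and determinantal point processes (DPPs). PGCs may have negative parameters, and checking whether one represents a distribution is NP-hard (Harviainen et al., 2023). Modeling with them therefore depends on constructions that are valid by design.

Zhang et al. give three such constructions. Sums and products are inherited from PCs. The third, *hierarchical composition*, substitutes generating polynomials on disjoint variables into another generating polynomial. Their determinantal PGC (DetPGC) applies it once, with a DPP on the outside. They argue that this goes beyond PCs with DPP leaves, but prove no size lower bound. Since the operation can be repeated, we ask: *how much does each further level of hierarchical composition add, and do enough levels recover all PGCs?*

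Known lower bounds do not address this question. Exponential separations from PCs are known for spanning trees and DPPs (Martens & Medabalimi, 2014; Zhang et al., 2020; Chattopadhyay et al., 2022) and for squared circuits (Cavalar et al., 2025; Gonçalves & Zuidberg Dos Martires, 2026). There are also lower bounds for approximate compilation (de Colnet & Mengel, 2020). All of these concern circuits with no compositions, and a single composition can already be exponentially hard for a PC. For a more permissive operation there is a barrier: separating PGCs from arbitrary affine projections of DPPs would separate arithmetic formulas from circuits (Agarwal & Bläser, 2024).

We answer both parts of the question. The worst-case cost of reducing nesting depth to $d$ is $2^{\Theta(n^{1/(d+1)})}$, up to polynomial factors, and no amount of nesting recovers all PGCs. The main observation is that a composition, however complex globally, obeys two simple constraints on small sets of variables. These constraints survive conditioning, so independent violations of them multiply.

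Section 2 defines the model and Section 3 gives the flattening. Section 4 develops the local constraints. Section 5 proves the hierarchy and separates DetPGCs from PCs with DPP leaves. Section 6 constructs PGCs beyond the whole hierarchy, and Section 7 concludes. Proofs are in Appendix A.

## 2. Circuits with Hierarchical Composition

We identify a distribution $P$ on a set $V$ of $n$ binary variables with its generating polynomial $\sum_x P(x)\prod_{i:x_i=1}z_i$. A variable absent from the polynomial is constantly zero.

### 2.1. Gate Classes

We first specify the distributions allowed on the outside of a composition. An *external field* replaces each $z_i$ by $\lambda_i z_i$, with $\lambda_i>0$, and renormalizes.

**Definition 1.** A *gate class* $\mathcal G$ is a nonempty set of distributions on finitely many bits that is closed under renaming variables, marginalization, external fields and limits. It is *proper* if it omits some distribution.

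Gate classes are closed under conditioning, which is a limit of external fields.

**Proposition 1.** The following are proper gate classes: DPPs; limits of nonsymmetric DPPs; strongly Rayleigh distributions; and distributions whose generating polynomial is log-concave on the positive orthant. So is any finite union of proper gate classes.

### 2.2. Nesting Depth

The *scope* of a node is the set of variables appearing below it.

**Definition 2.** A *$\mathcal G$-circuit* is a rooted directed acyclic graph with leaves $z_i$ or $1$ and three kinds of inner nodes.

1. A *sum node* takes a convex combination of its children.
2. A *product node* multiplies children with disjoint scopes, called its *input scopes*.
3. A *composition node* has a label $\mu\in\mathcal G$ on $\{0,1\}^\ell$ and pairs of children $(f_i^0,f_i^1)$ for $i\le \ell$. Its $i$th *input scope* is the union of the scopes of $f_i^0$ and $f_i^1$, and these sets must be disjoint. It represents
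$$\sum_{b\in\{0,1\}^\ell}\mu(b)\prod_{i=1}^{\ell} f_i^{b_i}.$$

The *size* is the number of nodes and edges. The *nesting depth* is the largest number of composition nodes on a path. The circuit is *plain* if every $f_i^0$ is $1$.

Plain circuits use exactly the operations of Zhang et al., and with DPP labels they expand into PGCs of polynomial size. Our lower bounds allow arbitrary $f_i^0$ and charge nothing for the labels. Decomposable PCs have nesting depth $0$, and mixtures of DetPGCs over tables have nesting depth $1$. A *PC with $\mathcal G$-leaves* is a $\mathcal G$-circuit whose composition nodes have only single variables as input scopes.

We measure approximation by the *overlap*
$$\operatorname{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\}=1-d_{\rm TV}(P,Q)=\min_E\,[P(E)+Q(E^c)].$$
If $P$ is defined on a subset of the variables, we use the corresponding marginal of $Q$. Small overlap forces a loss in log-likelihood, since $\mathrm{KL}(P\|Q)\ge-\ln(2\operatorname{ov}(P,Q))$ (Bretagnolle & Huber, 1979). All constants below depend only on $\mathcal G$.

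## 3. Deep Compositions Can Be Flattened

Conditioning on $b_1$ removes one input from a composition:
$$\sum_b\mu(b)\prod_i f_i^{b_i}=\sum_{a\in\{0,1\}}\mu(b_1=a)\,f_1^{a}\sum_{b_2,\dots,b_\ell}\mu(b_2,\dots,b_\ell\mid b_1=a)\prod_{i\ge2}f_i^{b_i}.$$
We do this for every input that holds at least a $1/q$ fraction of the scope. The cost is a factor $O(2^q)$, and afterwards scopes shrink by a factor $q$ at every composition.

**Theorem 1.** For every $d\ge0$, a $\mathcal G$-circuit of size $s$ on $n$ variables has an equivalent $\mathcal G$-circuit of nesting depth at most $d$ and size $O(s\,2^{n^{1/(d+1)}})$. Plain circuits remain plain.

For example, one level of composition simulates any number of levels at cost $O(2^{\sqrt n})$. We will show that this simple procedure is essentially optimal.

## 4. Composition Nodes Obey Local Constraints

### 4.1. From a Circuit to a Single Node

We first smooth the circuit. Allow a leaf $1$ to have a declared scope $\{i\}$. Insert products with such leaves so that the root has scope $V$, the children of each sum have equal scopes, and the two children in each pair $(f_i^0,f_i^1)$ have equal scopes. This needs at most one new product node per edge and one at the root. Nesting depth is unchanged, and a circuit of size $s$ now has at most $2s$ product and composition nodes.

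A *run* samples from the circuit, starting at the root. It visits one random child of a sum and all children of a product. At a composition it draws $b\sim\mu$ and visits the children $f_i^{b_i}$. It outputs $x_i=1$ exactly when it reaches a leaf $z_i$. We ignore nodes that are visited with probability zero.

**Definition 3.** For a partition $\Pi=(X_1,\dots,X_t)$ of $V$, let $\mathcal G[\Pi]$ consist of the distributions
$$\Big(\sum_{b\in\{0,1\}^J}\mu(b)\prod_{i\in J}p_i^{b_i}\Big)\prod_{i\notin J}p_i, \tag{1}$$
where $J\subseteq\{1,\dots,t\}$, $\mu\in\mathcal G$, and $p_i,p_i^0,p_i^1$ are arbitrary distributions on $X_i$. Those with $J=\emptyset$ form $\mathrm{Prod}[\Pi]$. When $\Pi$ consists of $r$ singletons, we write $\mathcal N_r$ for $\mathcal G[\Pi]$.

A *notion of largeness* is an upward closed family of subsets of $V$ that contains $V$, has no two disjoint members, and has no member with fewer than two elements. A product or composition node $v$ is *critical* if its scope is large but none of its input scopes is. Let $\Pi_v$ consist of its input scopes and the complement of its scope.

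The next lemma adapts the standard decomposition of monotone circuits (see Martens & Medabalimi, 2014).

**Lemma 1.** In every run, the visited nodes with large scope form a path from the root. This path ends at the only critical node visited. If $v$ is critical, then no part of $\Pi_v$ is large, and the output law $Q_v$ conditioned on visiting $v$ lies in $\mathcal G[\Pi_v]$. If $v$ is a product node, then $Q_v\in\mathrm{Prod}[\Pi_v]$.

### 4.2. Two Constraints

Each part interacts with the others through one bit, and these bits have a law in $\mathcal G$.

**Lemma 2.** Both $\mathcal G[\Pi]$ and $\mathrm{Prod}[\Pi]$ are closed under conditioning on the values of some variables. Every $Q\in\mathcal G[\Pi]$ satisfies the following.

(a) For each part $X$, the joint law of a function of the variables in $X$ and a function of the variables outside $X$ is a matrix of rank at most $2$.

(b) Any $r$ variables in distinct parts have their joint law in $\mathcal N_r$.

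Properness makes the second constraint nontrivial.

**Lemma 3.** Each $\mathcal N_r$ is compact. If $\mathcal G$ is proper, there are $r\ge24$ and a full-support distribution $\rho\notin\mathcal N_r$ on $r$ bits with the following property. For every split of the bits into two sets of size at least $2$, the matrix of $\rho$ has rank at least $3$.

From now on $\mathcal G$ is proper, and $r$ and $\rho$ are fixed.

Let $\mathcal C$ be $\mathcal G[\Pi]$ or $\mathrm{Prod}[\Pi]$. A set of variables $W$ is an *$\eta$-witness* for $P$ against $\mathcal C$ if, for every $Q\in\mathcal C$, the marginals of $P$ and $Q$ on $W$ are at total variation distance at least $\eta$. The usual chain rule for Hellinger affinity combines witnesses.

**Lemma 4.** Suppose $P$ has $t$ disjoint $\eta$-witnesses against $\mathcal C$ that are mutually independent under $P$. Then $\operatorname{ov}(P,Q)\le e^{-\eta^2t/2}$ for all $Q\in\mathcal C$.

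To find many witnesses in every partition we use expanders, as Bova et al. (2014) do for decomposable Boolean circuits. For all large $k$ there is an explicit $12$-regular graph $H$ on $k$ vertices with second eigenvalue at most $8$ (Alon, 2021). Every set $S$ of at most $k/2$ vertices then has at least $2|S|$ outgoing edges. Summing over color classes gives:

> **Expansion.** If each color class of a vertex coloring of $H$ has at most $k/2$ vertices, then at least $k$ edges join different colors.

## 5. Beyond One Level of Composition

### 5.1. A Separating Family

Our hard distribution is a branching process whose offspring law is a DetPGC.

**The table.** Fix an odd $R\ge8r$ with $2^{R-r}>2+2^r\binom Rr$. For each $r$-subset $I$ of the $R$ coordinates, choose a subcube $C_I\subseteq\{0,1\}^R$ whose free coordinates are $I$. Choose these subcubes to be disjoint and to avoid the all-zero and all-one strings. A greedy choice works, because each forbidden string excludes only one of the $2^{R-r}$ candidates for $C_I$.

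Let $\sigma$ give mass $0.99$ to the all-one string. It divides the remaining mass equally among the subcubes and is proportional to $\rho$ on each.

**The DetPGC.** Let $k\ge5000$ be odd and large enough for $H$ to exist, and let $A$ be the adjacency matrix of $H$. The matrix $K=\frac34\mathrm{Id}+\frac1{100}A$ has spectrum in $[0.63,0.87]$, so it is the marginal kernel of a DPP. Split $m=kR$ variables into groups $B_1,\dots,B_k$ of size $R$ and put
$$G=\det\big(\mathrm{Id}-K+K\operatorname{diag}(\sigma(z_{B_1}),\dots,\sigma(z_{B_k}))\big).$$
The DPP selects some groups. Each selected group is drawn from $\sigma$, and the others are zero. We use three properties of $G$.

- **(G1)** Disjoint sets of groups with no edges between them are mutually independent, because the relevant submatrix of $K$ is block diagonal.
- **(G2)** Each group has law $\tau=\frac14\delta_0+\frac34\sigma$, and conditioning $\tau$ on $C_I$ gives $\rho$. Each variable has mean in $[0.7425,0.75]$.
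- **(G3)** Two variables in one group have covariance at least $0.7425-0.75^2=0.18$. Two variables in adjacent groups have covariance at most $-0.99^2\cdot10^{-4}$.

**Iteration.** Put $T_0=1$ and
$$T_h=G\big(z_1T_{h-1}^{(1)},\dots,z_mT_{h-1}^{(m)}\big),$$
where the copies of $T_{h-1}$ use fresh variables. This is a plain DPP-circuit of nesting depth $h$, and its size is linear in the number of variables.

The variables of $T_h$ are the non-root vertices of an $m$-ary tree of height $h$. Set $x_{\rm root}=1$. If $x_u=1$, the children of $u$ are drawn from $G$. Otherwise all descendants of $u$ are zero. Write $P_u$ for the law of the proper descendants of $u$ given $x_u=1$.

### 5.2. Every Level Counts

We define largeness by recursive majority. A set $X$ *controls* a leaf of the tree if it contains that leaf. It controls an internal vertex if it controls more than half of the vertex's children.

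Since $m$ is odd, induction shows that exactly one of $X$ and its complement controls $u$. It also shows that two sets controlling $u$ share a leaf of the subtree at $u$. In particular, controlling a fixed internal vertex is a notion of largeness.

**Lemma 5.** For each vertex $w$, given $x_w=1$, the set of variables equal to $1$ controls $w$ with probability at least $0.9$.

Thus any set that controls $w$ can detect $x_w$, however tall the subtree is. Given a partition, call a non-root vertex $w$ *detached* if the part containing $w$ does not control it. The value of a detached vertex can be detected from outside its own part, which lets us apply Lemma 2.

**Lemma 6.** There is $c_0>0$ with the following property. Let $u$ be an internal vertex, let no part of $\Pi$ control $u$, and let $Q\in\mathcal G[\Pi]$. Then $\operatorname{ov}(P_u,Q)\le e^{-c_0k}$ in each of these cases:

(a) $Q\in\mathrm{Prod}[\Pi]$;

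(b) at least $m/4$ children of $u$ are detached;

(c) at least $m/4$ children of $u$ lie in pairwise distinct parts.

To approximate $P_u$, a critical node must therefore be a composition whose inputs control many children of $u$. The same argument then applies inside one of those inputs, forcing one composition per level.

**Theorem 2.** For every proper gate class $\mathcal G$ there is $c>0$ such that the following holds for all $n\ge1$ and $d\ge0$. Some distribution $P$ on $n$ variables has a plain DPP-circuit of size $O(n)$ and nesting depth at most $d+1$, while every $\mathcal G$-circuit $Q$ of size $s$ and nesting depth at most $d$ satisfies
$$\operatorname{ov}(P,Q)\le 2ns\,\exp\!\big(-c\,n^{1/(d+1)}\big).$$

Because $c$ does not depend on $d$, Theorems 1 and 2 locate the collapse of the hierarchy.

**Corollary 1.** Let $\mathcal G$ be proper and contain the DPPs. Every polynomial-size family of $\mathcal G$-circuits has polynomial-size equivalents of nesting depth at most $d(n)$ if and only if $n^{1/(d(n)+1)}=O(\log n)$, that is,
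$$d(n)+1\ \ge\ \frac{\log n}{\log\log n+O(1)}.$$
The same holds with approximation to any fixed total variation distance below $1$ in place of equivalence.

Lemma 6 also proves the separation suggested by Zhang et al., with the largest possible order of exponent.

**Theorem 3.** The DetPGC $G$ has $n=kR$ variables in groups of constant size. Every PC $Q$ with $\mathcal G$-leaves and size $s$ satisfies $\operatorname{ov}(G,Q)\le2s\,e^{-\Omega(n)}$.

Theorem 2 resembles the depth hierarchies for Boolean circuits (Håstad, 1986) and multilinear circuits (Raz & Yehudayoff, 2009; Chillara et al., 2018). Those theorems count layers of elementary gates. Here the number of sum and product layers is unrestricted, and a counted gate may itself be exponentially hard for PCs. The case $d=0$ is a separation of the known kind, and the new content lies in $d\ge1$.

## 6. Beyond Hierarchical Composition

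We now build a PGC that is hard at every nesting depth. Attach a block of $r$ variables to each vertex $i$ of $H$, and write $x_i\in\{0,1\}^r$ for its value. Since $r\ge24$, we can assign disjoint pairs of coordinates of block $i$ to its twelve neighbors. If neighbor $j$ receives the pair $\{a,a'\}$, put
$$\psi_{ij}(x_i)=\varepsilon\big((-1)^{x_{i,a}}+(-1)^{x_{i,a'}}\big),\qquad \varepsilon=\tfrac1{25}\min\rho .$$
Let $M(x)$ be the $k\times k$ matrix with $M_{ii}=\rho(x_i)$, with $M_{ij}=\psi_{ij}(x_i)$ for adjacent $i,j$, and with zeros elsewhere. Define
$$D(x)=\det M(x).$$

**Proposition 2.** $D$ is a distribution on $n=kr$ variables and has a PGC of size $O(n^4)$. Its marginal on any set of blocks is the corresponding principal minor of $M(x)$.

Any critical node faces two bad options. If it breaks up a block, the law $\rho$ violates Lemma 2. If it keeps a block together but separates it from two neighbors, the dependence across that cut has rank $3$, which also violates Lemma 2.

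**Theorem 4.** Every $\mathcal G$-circuit $Q$ of size $s$, at any nesting depth, satisfies $\operatorname{ov}(D,Q)\le2s\,e^{-\Omega(n)}$.

Thus the only gate class whose circuits efficiently represent, or even approximate, all PGCs is the class of all distributions. The barrier of Agarwal and Bläser does not apply because hierarchical composition substitutes only distributions on disjoint scopes.

## 7. Conclusion and Perspectives

Repeated hierarchical composition gives a strict hierarchy of tractable models, with DetPGCs over tables on its first level. Reducing nesting depth to $d$ costs $2^{\Theta(n^{1/(d+1)})}$ in the worst case, up to polynomial factors. Even the whole hierarchy is exponentially less succinct than general PGCs.

The results are asymptotic, and we have not optimized the constants. The lower bounds use nonnegative sum weights and binary choices $b_i$. The distribution $D$ suggests a fourth operation that is also valid by design: a diagonally dominant determinant with one block of variables per row. We leave open whether operations of this kind, with large alphabets, can capture all PGCs.

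## A. Proofs

**Proof for Proposition 1.** A possibly nonsymmetric DPP has generating polynomial $g_K=\det(\mathrm{Id}-K+KZ)$, where $Z=\operatorname{diag}(z)$. Marginalization takes a principal submatrix of $K$. A field $\Lambda=\operatorname{diag}(\lambda)$ replaces $K$ by $(\mathrm{Id}-K+K\Lambda)^{-1}K\Lambda$, and the inverse exists because $g_K(\lambda)>0$. By continuity, the limits of these distributions form a gate class. On five bits they lie in a semialgebraic set of dimension at most $25<31$, so the class is proper.

Symmetric DPPs form a closed subclass that is preserved by marginalization. L-ensembles are dense in it, and a field sends $L$ to $\Lambda^{1/2}L\Lambda^{1/2}$, so fields preserve it too.

Real stability and log-concavity are preserved by setting $z_i=1$, by positive scalings and by limits of distributions. The polynomial $(1+z_1z_2)/2$ has neither property.

A finite union of gate classes is a gate class. If each class omits a distribution, the union omits the product of those distributions. ∎

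**Proof for Theorem 1.** Put $q=n^{1/(d+1)}$. Inputs with empty scope represent $1$, so we marginalize them out of the labels.

At a composition node with scope size $N$, call an input *heavy* if its scope has size at least $N/q$, and *light* otherwise. There are at most $q$ heavy inputs. Replace the node by
$$\sum_a\mu(a)\,F_a\prod_{i\text{ heavy}}f_i^{a_i},$$
where $a$ ranges over the assignments of positive probability to the heavy coordinates. Here $F_a$ composes the light inputs with the label $\mu(\cdot\mid a)\in\mathcal G$, and is $1$ if there are no light inputs.

The children are shared among the terms. A node with $\ell$ inputs is therefore replaced by $O(2^q\ell)$ nodes and edges, for a total size of $O(2^qs)$. Plainness is preserved.

Suppose a path meets $t\ge1$ new composition nodes. Let $N_1,\dots,N_t$ be the scope sizes of their originals, from top to bottom. The path leaves each new node through a light input, so $N_{j+1}<N_j/q$. The last node has a nonempty light input, so $1<N_t/q$. Hence $q^t<n=q^{d+1}$, which gives $t\le d$. ∎

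**Proof for Lemma 1.** The root has large scope, and a sum passes its scope to the visited child. The visited children of a product or composition have its input scopes as their scopes, so at most one of them is large. No descendant of a non-large node is large, and no leaf is large. This proves the claims about the path.

If $v$ is critical, the complement of its scope is disjoint from a large set, so it is not large. Hence no part of $\Pi_v$ is large.

A run visits $v$ at most once. Whether it does, and what it outputs outside the scope of $v$, are determined by choices made outside the sub-run at $v$. The choices within that sub-run are independent of these. So $Q_v$ is the distribution represented by $v$ times a distribution on the complement of its scope. This has the form (1), with $J=\emptyset$ for a product node. ∎

**Proof for Lemma 2.** Conditioning replaces each factor $p$ in (1) by its conditional law, chosen arbitrarily if the condition has probability zero under $p$. It also multiplies $\mu(b)$ by $\prod_i\lambda_i(b_i)$, for some $\lambda_i(b_i)\ge0$, and renormalizes. The new label is a limit of external fields applied to $\mu$, so it lies in $\mathcal G$. The set $J$ is unchanged.

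For (a), a part $X_i$ is independent of its complement given $b_i$ if $i\in J$, and unconditionally otherwise. The matrix is thus a sum of at most two matrices of rank one.

For (b), marginalize each factor to the chosen variable in its part. Marginalize $\mu$ over the parts that contain no chosen variable. ∎

**Proof for Lemma 3.** The set $\mathcal N_r$ is a finite union, over $J$, of continuous images of compact sets. It is therefore compact.

Since $\mathcal G$ is closed and proper, it omits a full-support distribution $\rho_0$ on some $t\ge1$ bits. Draw $Y\sim\rho_0$ and an independent uniform $U\in\{0,1\}^t$. Let $\rho_1$ be the law of $(U,U\oplus Y)$ with a parity bit appended. Its support consists of all strings of even weight.

Suppose $\rho_1\in\mathcal N_{2t+1}$, and write it in the form (1). Each $b$ with $\mu(b)>0$ contributes a product distribution supported on strings of even weight, which must be a point mass. No bit is constant under $\rho_1$. So every coordinate lies in $J$, and the output is $b\oplus e$ for a fixed string $e$.

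Consequently the first $2t$ bits of $\mu$ are distributed as $(U\oplus e',U\oplus Y\oplus e'')$ for fixed $e',e''$. Condition the first $t$ bits to equal $e'\oplus e''$. The next $t$ bits then have law $\rho_0$, contradicting $\rho_0\notin\mathcal G$.

Take $r=\max\{24,2t+1\}$. By Lemma 2(b), every distribution on $r$ bits with $\rho_1$ as a marginal lies outside $\mathcal N_r$. The complement of $\mathcal N_r$ in the simplex is therefore nonempty and open. Full support and each of the rank conditions fail only on proper algebraic subsets, so this complement contains the required $\rho$. ∎

**Proof for Lemma 4.** The affinity $\operatorname{aff}(p,q)=\sum_x\sqrt{p(x)q(x)}$ satisfies
$$\operatorname{ov}(p,q)\le\operatorname{aff}(p,q)\le\sqrt{1-d_{\rm TV}(p,q)^2}.$$
Let $x_1,\dots,x_t$ denote the values of the witnesses. Marginalization cannot decrease overlap, so independence under $P$ gives
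$$\operatorname{ov}(P,Q)\le\sum_{x_1}\sqrt{P(x_1)Q(x_1)}\ \cdots\sum_{x_t}\sqrt{P(x_t)\,Q(x_t\mid x_1,\dots,x_{t-1})}.$$
Terms whose condition has probability zero are omitted. By Lemma 2, every conditional of $Q$ lies in $\mathcal C$. The innermost sum is therefore at most $\sqrt{1-\eta^2}$. Repeating this outward gives $(1-\eta^2)^{t/2}\le e^{-\eta^2t/2}$. ∎

**Proof for Lemma 5.** We use induction on the height of $w$. For a leaf the probability is $1$.

For an internal vertex $w$ with $x_w=1$, let $N$ count the children that equal $1$ and are controlled by the set of ones. By (G2) and induction,
$$\mathbb EN\ge0.7425\cdot0.9\,m\ge 2m/3.$$
Each group contributes between $0$ and $R$ to $N$. By (G1), contributions of distinct nonadjacent groups are independent, so $\operatorname{Var}N\le13kR^2$. Chebyshev's inequality gives
$$\Pr(N\le m/2)\le\frac{13kR^2}{(m/6)^2}=\frac{468}{k}\le0.1 .$$
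∎

**Proof for Lemma 6.** Let $W_i$ consist of the children of $u$ in group $i$, together with their descendants. Under $P_u$, these sets inherit the independence in (G1).

Suppose a child $w$ is detached and lies in part $X$. Then $w$ is internal, and the complement of $X$ controls it. Let $y_w$ be the OR of the leaves below $w$ that lie outside $X$. Two sets controlling $w$ share a leaf, so Lemma 5 gives, under $P_u$,
$$y_w\le x_w,\qquad\theta_w:=\Pr(y_w=1\mid x_w=1)\ge0.9. \tag{2}$$

*Case (a).* Call an edge of $H$ *intact* if all $2R$ children in its two groups lie in one part and none is detached. Color $H$ by the connected components of the intact edges.

In a component with at least two vertices, all children are controlled by one part. That part does not control $u$, so the component has fewer than $k/2$ vertices. By expansion, at least $k$ edges are not intact. Since $H$ has degree $12$, we can greedily choose from them an induced matching of at least $k/288$ edges.

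For each chosen edge $ij$, the set $W_i\cup W_j$ determines two bits on opposite sides of some part whose covariance has absolute value at least $9\cdot10^{-5}$. If two children lie in different parts, this follows from (G3). Otherwise some child $w$ is detached. With $p=\mathbb Ex_w$, (2) and (G2) then give
$$\operatorname{Cov}(x_w,y_w)=\theta_w\,p(1-p)>0.1.$$

Under any member of $\mathrm{Prod}[\Pi]$, the two bits are independent. The covariance of two bits changes by at most three times the total variation distance. The sets $W_i\cup W_j$ are therefore independent $(3\cdot10^{-5})$-witnesses, and Lemma 4 applies.

*Cases (b) and (c).* Mark the children named in the hypothesis. Groups with fewer than $r$ marked children contain at most $kr\le m/8$ marked children in total. So at least $k/8$ groups have $r$ or more, and we can choose at least $k/104$ of these groups to be pairwise nonadjacent.

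By Lemma 4, it suffices to show that each chosen $W_i$ is an $\eta$-witness against $\mathcal G[\Pi]$ for a constant $\eta>0$.

First suppose that the marked children of the group lie in distinct parts, as always happens in case (c). Let $I$ be a set of $r$ of them. Under $P_u$, the event that the group lies in $C_I$ has a fixed positive probability, and the conditional law on $I$ is $\rho$. Under a member of $\mathcal G[\Pi]$, either this event has probability zero or the conditional law lies in $\mathcal N_r$, by Lemma 2. Conditioning on $C_I$ is continuous at $\tau$, and $\rho$ has positive distance from the compact set $\mathcal N_r$. This gives a constant $\eta$.

Otherwise two detached children $w,w'$ of the group lie in the same part $X$. Consider the $4\times4$ matrix of the joint law of $(x_w,x_{w'})$ and $(y_w,y_{w'})$.

Under $P_u$ this matrix is triangular, by (2). The two subtrees are independent given $(x_w,x_{w'})$, so each diagonal entry is at least $0.81$ times the $\tau$-probability of the corresponding value of $(x_w,x_{w'})$. All four of these probabilities are positive because $\rho$ has full support. The determinant is therefore at least a positive constant.

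Under a member of $\mathcal G[\Pi]$ the determinant is zero, by Lemma 2(a). The determinant is Lipschitz on $4\times4$ probability tables, so we again obtain a constant $\eta$. None of these constants depends on $k$ or on the height of $u$. ∎

**Proof for Theorem 2.** Put $h=d+1$. If $n^{1/h}$ is below a suitable constant, the bound is trivial for small enough $c$. Otherwise let $k$ be the largest odd integer with $2(kR)^h\le n$, so that $k=\Omega(n^{1/h})$.

The distribution $T_h$ has at most $2m^h\le n$ variables. Let $P$ be $T_h$ padded with variables that are constantly zero. Smooth the circuit $Q$.

Consider the pairs $(u,v)$ in which $u$ is an internal vertex of the tree and $v$ is a critical node for the notion of controlling $u$. There are at most $2ns$ such pairs. Call a pair *aligned* if $v$ is a composition node and at least $m/4$ children of $u$ are each controlled by some input scope of $v$. We define an event $E_{u,v}$ on the descendants of $u$ for every pair.

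*Unaligned pairs.* If $v$ is a product node, Lemma 6(a) applies to $Q_v$. If $v$ is a composition node, its input scopes control fewer than $m/4$ children in total. The complement of its scope does not control $u$, so it controls fewer than $m/2$ children. More than $m/4$ children are thus controlled by no part of $\Pi_v$. These children are detached, so Lemma 6(b) applies. In both cases we can choose $E_{u,v}$ with
$$P_u(E_{u,v})+Q_v(E_{u,v}^c)\le e^{-c_0k}. \tag{3}$$

*Aligned pairs.* Let $E_{u,v}$ be the event that every child of $u$ controlled by an input scope is zero. These children meet at least $k/4$ groups, including at least $k/52$ pairwise nonadjacent ones. By (G1) and (G2), after decreasing $c_0$ if necessary,
$$P_u(E_{u,v})\le0.26^{k/52}\le e^{-c_0k}. \tag{4}$$

Let $E$ be the union, over all pairs, of the events $\{x_u=1\}\cap E_{u,v}$. Call a run *exceptional* if, for some unaligned pair $(u,v)$, it visits $v$ and its output lies outside $E_{u,v}$.

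We claim that every run with output $x\notin E$ is exceptional. Suppose that such a run is not exceptional, and let $u_1$ be the root of the tree.

Given an internal vertex $u_j$ with $x_{u_j}=1$, let $v_j$ be the critical node for $u_j$ that the run visits. Since $x\notin E$, we have $x\notin E_{u_j,v_j}$. The run is not exceptional, so this pair is aligned. Hence $v_j$ is a composition node, and one of its input scopes controls a child $u_{j+1}$ of $u_j$ with $x_{u_{j+1}}=1$.

The run visits a child of $v_j$ with exactly that scope. If $u_{j+1}$ is internal, Lemma 1 places $v_{j+1}$ at or below this child. We thus obtain $h=d+1$ distinct composition nodes on one path. This contradicts the bound on nesting depth and proves the claim.

By the claim, (3) and (4),
$$\operatorname{ov}(P,Q)\le P(E)+Q(E^c)\le\sum_{(u,v)}P_u(E_{u,v})+\sum_{(u,v)\text{ unaligned}}Q_v(E_{u,v}^c)\le2ns\,e^{-c_0k}.$$
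∎

**Proof for Corollary 1.** If $n^{1/(d(n)+1)}=O(\log n)$, Theorem 1 has polynomial overhead. Otherwise $n^{1/(d(n)+1)}/\log n$ is unbounded. Theorem 2 then gives a family of linear size for which constant overlap at nesting depth $d(n)$ requires superpolynomial size along a subsequence. ∎

**Proof for Theorem 3.** We have $G=T_1$, and a set controls the root exactly when it contains more than half of the variables. Lemma 6(a) applies to each critical product node. A critical composition node has more than $m/2$ singleton input scopes, so Lemma 6(c) applies to it. By Lemma 1, $Q$ is a mixture of the laws $Q_v$ over at most $2s$ critical nodes. Therefore
$$\operatorname{ov}(G,Q)\le\sum_v\operatorname{ov}(G,Q_v)\le2s\,e^{-c_0k}.$$
∎

**Proof for Proposition 2.** The off-diagonal entries in each row of $M(x)$ have total absolute value at most $24\varepsilon<\min\rho$. The matrix is strictly diagonally dominant with positive diagonal, so $D(x)>0$.

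Only row $i$ depends on $x_i$, and summing that row over $x_i$ gives the $i$th unit vector. Linearity of the determinant in each row now gives the formula for marginals and shows that the total mass is $1$.

By the same linearity, the generating polynomial of $D$ is the determinant with entries $\sum_{x_i}M_{ij}(x_i)z^{x_i}$. Each entry has constant size. A $k\times k$ determinant has a division-free circuit of size $O(k^4)$ (Bird, 2011). ∎

**Proof for Theorem 4.** Say that a set *owns* a block if it contains at least $r-1$ of the block's variables. Call a set large if it owns more than $k/2$ blocks. Disjoint sets cannot own the same block, so this is a notion of largeness.

By Lemma 1, $Q$ is a mixture of at most $2s$ laws $Q_v$. As in the proof of Theorem 3, it suffices to show that $\operatorname{ov}(D,Q')\le e^{-\Omega(k)}$ whenever $Q'\in\mathcal G[\Pi]$ and $\Pi$ has no large part.

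*Finding independent triples.* Color each block by the part that owns it, and give each unowned block a color of its own. By expansion, the numbers of differently colored neighbors sum to at least $2k$. If $N$ vertices have at least two such neighbors, then $2k\le(k-N)+12N$, so $N\ge k/11$.

A ball of radius $3$ in $H$ has at most $1597$ vertices. We can therefore select $\Omega(k)$ of these $N$ vertices at pairwise distance at least $4$. For each selected vertex $i$, take two neighbors $j,l$ whose colors differ from that of $i$. The resulting triples are disjoint and have no edges between them. By Proposition 2, they are mutually independent under $D$.

We show that the law of each triple violates Lemma 2(a) or 2(b).

*Some block of the triple is unowned.* This block has law $\rho$. If its variables lie in distinct parts, Lemma 2(b) fails. Otherwise some part contains between $2$ and $r-2$ of its variables, and Lemma 2(a) fails by Lemma 3.

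*All three blocks are owned.* Let $X$ own block $i$. Sum out the variables of block $i$ outside $X$, and the variables of blocks $j,l$ inside $X$. This removes at most one variable from each block. We use bars for the resulting functions.

Every $\bar\psi$ is nonzero, since at least one of its two coordinates remains. It sums to zero, whereas every $\bar\rho$ sums to one. The functions $\bar\psi_{ij}$ and $\bar\psi_{il}$ are orthogonal because they use disjoint coordinates. Hence $\bar\rho,\bar\psi_{ij},\bar\psi_{il}$ are linearly independent functions of $x_i$.

Expanding the $3\times3$ principal minor along row $i$ writes the marginal as
$$\bar\rho(x_i)F_0(x_j,x_l)+\bar\psi_{ij}(x_i)F_1(x_j,x_l)+\bar\psi_{il}(x_i)F_2(x_j,x_l),$$
where $F_0,F_1,F_2$ are the cofactors. Suppose that $\alpha F_0+\beta F_1+\gamma F_2=0$. The left side is the minor with row $i$ replaced by $(\alpha,\beta,\gamma)$. Summing over $x_l$ turns row $l$ into a unit vector and gives
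$$\alpha\bar\rho(x_j)-\beta\bar\psi_{ji}(x_j)=0,$$
so $\alpha=\beta=0$. Summing over $x_j$ instead gives $\gamma=0$. The cofactors are therefore linearly independent as well. The marginal has rank $3$ across $X$, so Lemma 2(a) fails.

*Conclusion.* The conditions in Lemma 2(a) and 2(b) are closed. The number of possible laws of a triple, and of partitions of its $3r$ variables, is bounded independently of $k$. All selected triples are thus $\eta$-witnesses for a single constant $\eta>0$. Lemma 4 gives overlap $e^{-\Omega(k)}$, and $k=n/r$. ∎
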